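# Minimum Cost Routing on Multiclass Multihop Wireless Networks: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dirichlet routing cost is the time average of squared link transmissions, weighted by cost factors. Banirazi, Jonckheere and Krishnamachari state that their protocol minimizes it while keeping the queues stable for all stabilizable traffic. That statement is false. The protocol is suboptimal on one link and unstable on three nodes, and on some networks no stable policy attains the infimum cost.

A corrected theorem is proved for a reweighted protocol with a parameter $V$. It assumes bounded capacities, bounded cost factors of at least one, and at most one active outgoing link per node. If $V$ grows sublinearly to infinity, then for all stabilizable traffic the cost is at most that of every stable policy, and the expected backlog is sublinear in time. If $V$ is constant and the traffic is stabilizable with a positive margin, the queues are stable, and the cost tends to the infimum as $V\to\infty$. Both results follow from one sample-path inequality and need no independence or ergodicity of arrivals or channels.

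## 1. INTRODUCTION

Consider a slotted wireless network with nodes $\mathcal V$, directed links $\mathcal E$, and packet classes $\mathcal K\subseteq\mathcal V$, each class being named after its destination. In slot $n$, link $ij$ carries $f_{ij}^{(d)}(n)$ packets of class $d$, at cost factor $\rho_{ij}^{(d)}(n)\ge1$. The problem posed in [1] is

$$
\begin{aligned}
\text{Minimize: }&\ \limsup_{\tau\to\infty}\frac1\tau\sum_{n=0}^{\tau-1}\mathbb E\Big\{\sum_{ij\in\mathcal E}\sum_{d\in\mathcal K}\rho_{ij}^{(d)}(n)\,f_{ij}^{(d)}(n)^2\Big\}\\
\text{Subject to: }&\ \text{finite time-average expected backlog.}
\end{aligned}\tag{1}
$$

The main result of [1], its Corollary 1, says that a particular protocol solves (1) for all stabilizable arrivals. It is derived from a multiclass Dirichlet principle [1, Th. 3] and a fluid limit theorem [1, Th. 5], and is accompanied by a throughput theorem [1, Th. 4].

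**This paper does not prove that result as stated, because it is false, as are those three theorems.** No other protocol can make it true, since (1) may have no solution. Either exact optimality or stability must be relaxed. Under a positive margin, I show that an arbitrarily small relaxation of either one suffices.

**Related Work.** A later uniclass paper by the same authors [2] bases its analysis on an added assumption, that slotwise maximization of a certain functional yields its long-run maximization. No such assumption appears in [1].

The protocol analyzed here is an instance of Neely's drift-plus-penalty rule [3], which extends Back-Pressure [4]. Increasing $V$ to obtain exact optimality with mean rate stability is also due to Neely [3, Ch. 4]. Quadratic link objectives that divide capacity among classes appear in soft backpressure; see [5]. None of these ideas is claimed here.

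The standard proof in [3] first characterizes the optimum by stationary randomized policies, and then compares conditional drifts under i.i.d. inputs. Arbitrary sample paths are treated by Neely [6] and by Liang and Modiano [7], using drift over windows of slots. The closest work is [7], which compares against a clairvoyant policy of bounded peak backlog by reducing to a window model. Squared distance to a moving comparator, the potential used below, is familiar from online gradient descent [8]. The divergence of delay near minimum cost goes back to Berry and Gallager [9].

**Contribution.** First, the corrected theorem (Corollary 1) gets a direct proof. Run the protocol and any stable competitor on the same input, and track the squared distance between their queue vectors. The arrivals cancel, and expanding one square gives both the cost and the backlog bounds. This removes the fluid limits of [1], the stationary randomized policies of [3], and the windows of [6, 7].

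Second, explicit examples refute the statements of [1] listed above. They also show that the margin cannot be dropped from the stability guarantee for this protocol.

Third, a valid form of the multiclass Dirichlet principle is recorded. It explains the protocol but is not used in its analysis.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $x^+=\max\{x,0\}$. For a node quantity $q$, write $q_{ij}^{(d)}=q_i^{(d)}-q_j^{(d)}$, with $q_d^{(d)}=0$.

**Note.** The proofs of [1] are deferred to a technical report that I have not consulted; the counterexamples address the published statements. The delay claim [1, Th. 6] is not considered, and no replacement fluid limit theorem is claimed.

## 2. PRELIMINARIES

### 2.1 State Model

Let $q(n)$ and $a(n)$ be the nonnegative integer vectors of backlogs and arrivals. They are indexed by the $N$ node–class pairs $(i,d)$ with $i\ne d$. All policies start from the same fixed $q(0)$.

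Interference is described by a set $\Pi\subseteq\{0,1\}^{\mathcal E}$ of schedules. As in [1], a schedule activates at most one outgoing link per node. Given capacities $\mu_{ij}(n)$, let $F(n)$ be the set of nonnegative integer vectors $f$ for which some $\pi\in\Pi$ satisfies

$$\sum_d f_{ij}^{(d)}\le\pi_{ij}\,\mu_{ij}(n)\quad\text{for all }ij\in\mathcal E.$$

A *policy* chooses $f(n)\in F(n)$ with $f_{ij}^{(d)}(n)\le q_i^{(d)}(n)$. It may be randomized and may even know the future. The backlog evolves by

$$q(n+1)=q(n)+a(n)-Bf(n),\tag{2}$$

where $(Bf)_i^{(d)}$ is the net outflow of class $d$ from node $i$. Thus $q^\top Bf=\sum_{ij,d}q_{ij}^{(d)}f_{ij}^{(d)}$. Put

$$Q(n)=\sum_{i,d}q_i^{(d)}(n),\qquad R_n(f)=\sum_{ij,d}\rho_{ij}^{(d)}(n)\big(f_{ij}^{(d)}\big)^2,\qquad R(n)=R_n(f(n)).$$

### 2.2 Time-Varying Topology

Capacities and cost factors are assumed to be bounded by a deterministic constant. This holds in [1], where there are finitely many channel states. Hence there are constants $R_{\max}$ and $c$ with

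$$R_n(f)\le R_{\max},\qquad\|B(f'-f)-z\|\le c\tag{3}$$

for all $n$, all $f,f'\in F(n)$ and all $z\in\{0,1\}^N$. The joint law of arrivals and channels is otherwise arbitrary.

### 2.3 Stability and Margin

For a process $X$, write

$$\langle X\rangle_\tau=\frac1\tau\sum_{n<\tau}\mathbb EX(n),\qquad\overline X=\limsup_{\tau\to\infty}\langle X\rangle_\tau.$$

A policy is *stable* if $\overline Q<\infty$, which is the definition in [1]. It is *mean rate stable* if $\mathbb EQ(\tau)=o(\tau)$. Arrivals are *stabilizable* if some policy is stable. In that case $R^*$ denotes the infimum of $\overline R$ over stable policies.

The arrivals have *margin* $\varepsilon\in(0,1]$ if $a+z$ is stabilizable, where the entries of $z(0),z(1),\dots$ are i.i.d. Bernoulli($\varepsilon$) variables independent of the arrivals and channels. When stabilizability is viewed as a property of arrival rates, as in [1], this says that all rates can be raised by $\varepsilon$ within the capacity region.

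**Lemma 1.** *If $\langle Q\rangle_\tau=o(\tau)$, in particular if the policy is stable, then it is mean rate stable.*

*Proof.* The total backlog falls by at most a constant $m>0$ per slot. Fix $\eta>0$. If $\mathbb EQ(\tau)\ge\eta\tau$, then $\mathbb EQ(n)\ge\eta\tau/2$ for $\tau\le n<\tau':=\tau+\lfloor\eta\tau/2m\rfloor+1$. So $\langle Q\rangle_{\tau'}\ge\eta^2\tau^2/(4m\tau')$, which is at least a fixed positive multiple of $\tau'$. This can happen for only finitely many $\tau$. ∎

## 3. DIRICHLET'S PRINCIPLE

According to [1, Th. 3], the nonlinear Poisson equation has a unique solution, which minimizes a stated energy. On one edge of unit capacity and conductance, with source $\lambda$ and voltage $u$, the equation and the energy are

$$\min\{u^+,1\}=\lambda,\qquad\tfrac12u\min\{u^+,1\}-\lambda u.$$

For $\lambda=1$, every $u\ge1$ is a solution. For $\lambda=3/4$, the energy equals $-u/4$ on $u\ge1$ and has no minimum. Both assertions therefore fail.

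The repair is classical network duality [10]. Fix the capacities and cost factors, and let $R(f)$ be the corresponding cost. Let $P$ be the polytope of real $f\ge0$ with $\sum_df_{ij}^{(d)}\le\mu_{ij}$ on every link. Define the energy

$$D(u)=\max_{f\in P}\big\{2u^\top(Bf-\lambda)-R(f)\big\},\tag{4}$$

and let $J(u)$ be the maximizer, which is unique by strict concavity. For one class, $J_{ij}(u)=\min\{u_{ij}^+/\rho_{ij},\mu_{ij}\}$ is the nonlinear Ohm law of [1]. For several classes, $J$ minimizes $\sum_d\rho_{ij}^{(d)}(f_{ij}^{(d)}-u_{ij}^{(d)}/\rho_{ij}^{(d)})^2$ on each link, whereas [1] uses the unweighted sum.

**Theorem 1.** *Suppose $Bf=\lambda$ has a solution in $P$, and let $f^*$ be the one of least cost. Then the Poisson equation $BJ(u)=\lambda$ is solvable. Its solutions are exactly the minimizers of $D$, and all of them satisfy $J(u)=f^*$.*

*Proof.* Taking $f=f^*$ in (4) gives $D(u)\ge-R(f^*)$, with equality exactly when $J(u)=f^*$. Equality thus implies $BJ(u)=\lambda$. Conversely, if $BJ(u)=\lambda$, then $D(u)=-R(J(u))\le-R(f^*)$, so equality holds.

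It remains to attain equality. A minimizer of a finite convex function under finitely many affine equalities and inequalities admits Lagrange multipliers [11, §28]. The multipliers of $Bf=\lambda$ give a $u$ for which $f^*$ is the maximizer in (4). ∎

## 4. DIRICHLET-BASED ROUTING PROTOCOL

The *original protocol* of [1] chooses, on each link, amounts $0\le\hat f^{(d)}\le(q_{ij}^{(d)})^+$ of total at most $\mu_{ij}$ that minimize $\sum_d(q_{ij}^{(d)}/\rho_{ij}^{(d)}-\hat f^{(d)})^2$. Equivalently, it maximizes

$$\sum_d\Big(2q_{ij}^{(d)}\hat f^{(d)}/\rho_{ij}^{(d)}-(\hat f^{(d)})^2\Big).\tag{5}$$

It uses this maximum as the link weight and activates a schedule of maximum total weight.

The *reweighted protocol* places the cost factor as in (4), with $q(n)/V(n)$ as the voltage. Here $V(n)\ge1$ is a deterministic nondecreasing sequence. In slot $n$ it acts as follows.

**Weighing:** On each link, choose nonnegative integers $\hat f^{(d)}$ of total at most $\mu_{ij}(n)$ to maximize

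$$\sum_d\Big(2q_{ij}^{(d)}(n)\,\hat f^{(d)}-V(n)\rho_{ij}^{(d)}(n)\,(\hat f^{(d)})^2\Big),\tag{6}$$

and call the maximum $w_{ij}(n)$. The $k$th packet of class $d$ gains $2q_{ij}^{(d)}-V\rho_{ij}^{(d)}(2k-1)$, which decreases in $k$. So it suffices to take the largest positive gains that fit on the link.

**Scheduling:** Choose $\pi\in\Pi$ maximizing $\sum_{ij}\pi_{ij}w_{ij}(n)$.

**Forwarding:** Send the chosen packets on the activated links.

Ties are broken by a fixed rule or by independent coin flips. The protocol uses only current backlogs and channel states. By construction,

$$f(n)\ \text{ maximizes }\ 2q(n)^\top Bf-V(n)R_n(f)\ \text{ over }f\in F(n).\tag{7}$$

**Lemma 2.** *Every maximizer in (7) satisfies $f_{ij}^{(d)}\le q_{ij}^{(d)}(n)^+$. In particular, the protocol sends only packets that are present.*

*Proof.* Suppose $f_{ij}^{(d)}=k\ge1$. Removing one packet keeps $f$ in $F(n)$, so $2q_{ij}^{(d)}\ge V\rho_{ij}^{(d)}(2k-1)\ge2k-1$. By integrality, $k\le q_{ij}^{(d)}\le q_i^{(d)}$. ∎

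Suppose that in each slot all links and classes share one cost factor. Then (5) and (6) with $V=1$ differ by a common positive factor. By Lemma 2, the original protocol, with its link problem solved over the integers, is then the case $V\equiv1$.

## 5. ANALYSIS OF OPTIMAL PERFORMANCE

Unprimed symbols refer to the reweighted protocol under arrivals $a$. Primed symbols refer to any competing policy on the same channels under arrivals $a+z$, where $z(n)\in\{0,1\}^N$. Put

$$x(n)=q(n)-q'(n),\qquad g(n)=c^2+2c\,Q'(n).$$

Then $x(0)=0$, and $\langle g\rangle_\tau$ is bounded whenever the competitor is stable.

**Lemma 3.** *On every sample path and in every slot,*

$$\|x(n+1)\|^2-\|x(n)\|^2+V(n)\big(R(n)-R'(n)\big)+2q(n)^\top z(n)\le g(n).\tag{8}$$

*Proof.* By (2), the increment of $x$ is $\delta=B(f'-f)-z$. By (3),

$$\|x+\delta\|^2-\|x\|^2=2q^\top\delta-2q'^\top\delta+\|\delta\|^2\le2q^\top\delta+g.$$

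Since $f'\in F(n)$, property (7) gives $2q^\top\delta\le V(R'-R)-2q^\top z$. ∎

### 5.1 Throughput

**Theorem 2.** *In the model of Sec. 2, the reweighted protocol satisfies the following.*

*(a) If the arrivals have margin $\varepsilon$, then $\langle Q\rangle_\tau\le(R_{\max}V(\tau)+C)/2\varepsilon$, with $C$ independent of $\tau$ and of the sequence $V$.*

*(b) If the arrivals are stabilizable, then $\langle Q\rangle_\tau=O\big(\sqrt{\tau V(\tau)}\big)$.*

*Proof.* Summing (8) and taking expectations gives, for $t\le\tau$,

$$\mathbb E\|x(t)\|^2+2\sum_{n<t}\mathbb E\,q(n)^\top z(n)\le\tau\big(R_{\max}V(\tau)+\langle g\rangle_\tau\big).\tag{9}$$

For (a), take $z$ and a stable competitor from the definition of margin. The protocol never sees $z$, so $\mathbb E\,q(n)^\top z(n)=\varepsilon\,\mathbb EQ(n)$. Set $t=\tau$ and $C=\sup_\tau\langle g\rangle_\tau$.

For (b), take $z=0$ and any stable competitor. By (9) and Jensen's inequality, $\mathbb E\|x(t)\|=O(\sqrt{\tau V(\tau)})$ uniformly in $t\le\tau$. Now average $Q\le Q'+\sqrt N\|x\|$. ∎

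In particular, the throughput claim of [1] does hold when the cost factors are uniform and the arrivals have a margin.

### 5.2 Minimum Cost Routing

**Theorem 3.** *In the model of Sec. 2, let $V_\infty=\lim_nV(n)\in[1,\infty]$. For every stable policy under the same arrivals,*

$$\overline R\le\overline{R'}+\frac{c^2+2c\,\overline{Q'}}{V_\infty}.$$

*Proof.* Take $z=0$ and divide (8) by $V(n)$. Since $V$ is nondecreasing,

$$R(n)-R'(n)\le\frac{g(n)}{V(n)}+\frac{\|x(n)\|^2}{V(n)}-\frac{\|x(n+1)\|^2}{V(n+1)}.$$

Telescoping gives $\langle R\rangle_\tau\le\langle R'\rangle_\tau+\langle g/V\rangle_\tau$. For any fixed $k$, the first $k$ slots do not affect the upper limit, so $\overline R\le\overline{R'}+\overline g/V(k)$. Let $k\to\infty$. ∎

The corrected form of the main result of [1] follows.

**Corollary 1.** *Consider the reweighted protocol in the model of Sec. 2, under stabilizable arrivals.*

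*(a) If $V(n)\to\infty$ and $V(n)=o(n)$, then $\overline R\le R^*$ and the protocol is mean rate stable. If the arrivals also have a margin, then $\langle Q\rangle_\tau=O(V(\tau))$, however slowly $V$ grows.*

*(b) If the arrivals have a margin, then every constant $V$ gives a stable protocol with $\overline Q=O(V)$, and $\overline R\to R^*$ as $V\to\infty$.*

*Proof.* The backlog statements follow from Theorem 2 and Lemma 1. For (a), apply Theorem 3 with $V_\infty=\infty$ and take the infimum over competitors. For (b), let $V\to\infty$ in Theorem 3 and then take the infimum. Stability gives the reverse bound $\overline R\ge R^*$. ∎

For i.i.d. inputs, the standard analysis [3] additionally gives an $O(1/V)$ gap to $R^*$. Theorem 3 gives that rate only against each fixed competitor.

## 6. COUNTEREXAMPLES

Every network below has one class, starts empty, and has constant channels and bounded i.i.d. arrivals. All satisfy the hypotheses of [1].

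### 6.1 The Original Protocol Is Not Cost-Optimal

Take one link $sd$ of capacity 3 and unit cost factor. In each slot, two packets arrive at $s$ with probability $1/4$, and none otherwise. The original protocol empties the queue in every slot, so $\overline R=4\cdot\frac14=1$.

The policy $f=\min\{q,1\}$ satisfies

$$\mathbb E\{q(n+1)^2-q(n)^2\mid q(n)\}=1-q(n).$$

Summing gives $\overline Q\le1$, so this policy is stable. Since $f^2=f$, its cost is at most the arrival rate $1/2$. This refutes [1, Cor. 1].

### 6.2 The Original Protocol Is Not Throughput-Optimal

Take nodes $s,r,d$, with two packets arriving at $s$ in every slot, and the following links.

| Link | Capacity | Cost factor |
|---|---|---|
| $sd$ | 3 | 12 |
| $sr$ | 1 | 1 |
| $rd$ | 1 | 1 |

The schedules are $\{sd,rd\}$ and $\{sr,rd\}$. Always using the first is stable even with one extra packet per slot at both $s$ and $r$. The arrivals therefore have margin 1.

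Under the original protocol, $q_s(n)=n+1$ and $q_r(n)\le1$ for all $n\ge1$. This holds at $n=1$. If it holds at $n$, then $\hat f_{sr}=1$, and (5) gives

$$w_{sr}\ge2q_s-3\ge q_s/2>q_s\hat f_{sd}/6-\hat f_{sd}^{\,2}=w_{sd}.$$

The strict inequality holds for every $\hat f_{sd}\in[0,3]$, so rounding is irrelevant. Thus $s$ sends one packet to $r$, while $r$ forwards any packet it held. This completes the induction.

The network is unstable, which refutes [1, Th. 4]. The long-run outflow of $s$ is 1 while its inflow is 2, so the Kirchhoff law asserted by [1, Th. 5] also fails.

### 6.3 Problem (1) May Have No Solution

The following is an elementary instance of the cost–delay tradeoff of [9].

**Theorem 4.** *Take one link of capacity 3 and unit cost factor, with i.i.d. arrivals equal to 0 or 2 with equal probability. The arrivals have margin 1 and $R^*=1$, but every stable policy has $\overline R>1$.*

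*Proof.* The margin is 1 because $a+z\le3$.

For a stable policy, Lemma 1 gives $\langle f-1\rangle_\tau=-\mathbb Eq(\tau)/\tau\to0$. Since $f^2=1+2(f-1)+(f-1)^2$ and $f$ is an integer,

$$\overline R-1=\overline{(f-1)^2}\ge\overline{|f-1|}.$$

For any $T\ge1$, equation (2) gives

$$\sum_{k=n}^{n+T-1}(a(k)-1)=q(n+T)-q(n)+\sum_{k=n}^{n+T-1}(f(k)-1).$$

The left side is a simple random walk of $T$ steps, whose expected absolute value $m_T$ tends to infinity. Take absolute values and expectations, then average over $n$:

$$m_T\le2\overline Q+T(\overline R-1).$$

As $\overline Q<\infty$ and $T$ is arbitrary, $\overline R>1$.

To approach 1, fix $M\ge2$. Send no packet if $q=0$, one if $1\le q\le M$, and two if $q>M$. Then $q-f$ is a simple random walk on $\{0,\dots,M-1\}$ that stays put when a step would leave this set. The policy is stable, and the walk has uniform stationary law. Hence $f=0$ and $f=2$ each have frequency $1/(2M)$, giving $\overline R=1+1/M$. ∎

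No protocol can therefore guarantee both the cost in Corollary 1(a) and the stability in Corollary 1(b).

### 6.4 The Margin Is Needed in Corollary 1(b)

Take links $sd$ and $sr$ of capacities 1 and 2, with unit cost factors and no link out of $r$. Use the arrivals of Sec. 6.1, which link $sd$ alone stabilizes. Run the reweighted protocol with any constant $V$. The backlog $q_r$ never decreases.

Suppose $q_r\le M$ forever on some sample path. Then $sr$ is eventually unused, and $s$ sends at most one packet per slot. Almost surely there are arbitrarily long runs of arrivals after that time, so $q_s$ is unbounded. But for large $q_s$,

$$w_{sr}\ge4(q_s-M)-4V>2q_s\ge w_{sd},$$

which forces another use of $sr$, a contradiction. Hence $q_r\to\infty$ almost surely, and $\overline Q=\infty$ by monotone convergence.

## 7. CONCLUSION

Exact minimization of the Dirichlet routing cost with finite average backlog is impossible in general, and the protocol of [1] can fail on either count. With bounded channels and a positive margin, the reweighted protocol meets either requirement exactly while missing the other by arbitrarily little. Without a margin, it still matches the cost of every stable policy and remains mean rate stable. All of these guarantees come from the single inequality (8).
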